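# Attention Provably Learns Sparse Functions at the Optimal Parameter–Sample Trade-off, Which Jumps at $d$ Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention can learn the XOR of two out of $d$ bits in one gradient step with $\mathrm{polylog}(d)$ trainable parameters, whereas a dense network has at least $d$ parameters. We determine what this saving costs in data. Consider all models with $P$ trainable parameters, trained for polylogarithmically many steps on fresh mini-batches, with gradients computed to polylogarithmically many bits. Their optimal sample complexity for $k$-sparse parity, for fixed $k\ge2$, is $\tilde\Theta(d^k/P)$ when $\log d\lesssim P\le d/\mathrm{polylog}(d)$, and $\Theta(\log d)$ when $P\ge d\cdot\mathrm{polylog}(d)$. A polylogarithmic increase in size therefore lowers it from $\tilde\Theta(d^{k-1})$ to $\Theta(\log d)$. The same law holds for every Boolean function of $k$ bits whose leap is at least two, with the leap as the exponent. The lower bound covers every architecture, loss and optimizer, and assumes no added gradient noise. Both upper bounds are attained by gradient descent on softmax attention, in a single step for parities.

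## 1 Introduction

A sparse parity labels a uniform input $x\in\{\pm1\}^d$ by the product of $k$ unknown bits. It is a common benchmark for feature learning, because $O(\log d)$ samples identify the target while gradient methods usually need far more. Feed-forward neural networks (FFNNs) with $\tilde O(d)$ parameters learn it from $\tilde O(d^{k-1})$ samples (Glasgow, 2024; Kou et al., 2024). This agrees with the statistical query (SQ) heuristic, under which $P$ parameters and $n$ samples, each used once, must satisfy $nP\gtrsim d^k$.

Han and Ghoshdastidar (2025) showed that attention avoids the $\Omega(d)$ parameters of a dense layer. Their two-head model learns XOR ($k=2$) in one gradient step with $\mathrm{polylog}(d)$ parameters. Their proof uses $\tilde O(d^4)$ samples, while their experiments suggest roughly $d$. They left open both the sample complexity and the extension beyond XOR. Behind these problems is a broader one: what can a few gradient steps achieve with a given parameter budget, and is there anything special about $d$ parameters once the architecture is free?

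Existing lower bounds do not answer this. SQ bounds need noisy or coarse gradients, and can fail for accurately computed mini-batch gradients (Abbe et al., 2021). Memory bounds cannot give $nP\gtrsim d^k$ either, since a streaming algorithm with $P\le d$ words of memory can learn from $\tilde O((d/P)^k)$ samples by examining one group of coordinates at a time.

We use a different property of gradient descent: the optimizer sees only a *sum* over the batch. This leads to a tight answer.

**Theorem 1 (Main Result, Informal Version of Theorem 2).** *Fix a Boolean function of $k$ bits with leap $\ell\ge2$; for parity, $\ell=k$. The number of samples needed to learn it in polylogarithmically many gradient steps on fresh batches, minimized over all models with $P$ trainable parameters, is*
$$
n^*(P)=\begin{cases}\tilde\Theta(d^\ell/P), & \log d\lesssim P\le d/\mathrm{polylog}(d),\\[2pt] \Theta(\log d), & P\ge d\cdot\mathrm{polylog}(d).\end{cases}
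$$
*Softmax attention attains both rates.*

The result has four consequences. Below $d$ parameters, the SQ prediction becomes a theorem about actual mini-batch gradients (Section 3.1). Just above $d$ parameters, one gradient step on randomly initialized attention violates that prediction by a factor $\tilde\Omega(d^{k-1})$ (Section 3.2). With polylogarithmically many parameters and steps, the sample exponent of XOR is exactly two, even if data are reused (Section 3.3). Finally, attention needs exponentially fewer samples than a Gaussian-initialized FFNN of the same size (Section 3.4).

## 2 Preliminaries

Fix $k$ and a function $g:\{\pm1\}^k\to\{\pm1\}$ that depends on all its inputs. An unknown injection $\pi:[k]\to[d]$ defines the target $g_\pi(x)=g(x_{\pi(1)},\dots,x_{\pi(k)})$. Let $\mathcal D_\pi$ be the law of $z=(x,y)$, where $x$ is uniform and $y=g_\pi(x)$.

For a set or tuple $I$, put $\chi_I(x)=\prod_{i\in I}x_i$, and write $g=\sum_A\hat g(A)\chi_A$. The *leap* of $g$ (Abbe et al., 2023) can be written as
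$$
\ell=\max_{U\subsetneq[k]}\ \min\{|A\setminus U| : \hat g(A)\ne0,\ A\not\subseteq U\}.\tag{1}
$$
We assume $\ell\ge2$. Constants $C$ depend only on $k$ unless stated otherwise, and $d$ is sufficiently large. A tilde hides powers of $\log d$.

### 2.1 Model Architecture

An *attention block* of order $j\le k$ assigns a score $\sigma_I$ to every tuple $I=(i_1,\dots,i_j)$ in a family $\mathcal I\subseteq[d]^j$ of size $N$. Its attention weights, output and $j$ *heads* are
$$
\gamma_I=\frac{e^{\sigma_I}}{\sum_{I'\in\mathcal I}e^{\sigma_{I'}}},\qquad f(x)=\sum_I\gamma_I\chi_I(x),\qquad o_h(x)=\sum_I\gamma_Ix_{i_h}.
$$
We call $\mathcal I$ *windowed* if $\mathcal I=\Lambda_1\times\dots\times\Lambda_j$ for disjoint sets $\Lambda_h$ of size at least $d/(2k+2)$. We use two kinds of scores.

**Additive Block.** The family $\mathcal I$ is windowed or consists of all increasing tuples. The embeddings $v_i\sim\mathrm{Unif}(\mathbb S^{m-1})$ are independent and frozen. The only parameter is a query $\theta\in\mathbb R^m$, and
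$$
\sigma_I=\textstyle\sum_{h=1}^j\langle\theta,v_{i_h}\rangle .
$$
For $j=2$, this is the model of Han and Ghoshdastidar with tied queries and a mask, up to the sign of the output. The mask replaces their antisymmetric initialization.

**Dot-Product Block.** The family $\mathcal I$ is windowed or equals $[d]^j$, in which case every $\Lambda_h=[d]$. If $j$ is odd, let $K=j$. If $j$ is even, let $K=j+1$ and append to each tuple a CLS position, with $\Lambda_K=\{\mathrm{cls}\}$ and $x_{\mathrm{cls}}=1$. Thus $K$ is odd. The scores are
$$
\sigma_I=\sum_{a=1}^r\prod_{h=1}^K\theta_{a,h,i_h},\qquad r=\lceil(\log d)^{K(K+1)/2}\rceil .
$$
There are at most $(jd+1)r=\tilde O(d)$ parameters. For $j=2$, the score is an inner product of learned positional queries and keys, with a learned diagonal gain. For larger $j$, it is a higher-order score of the kind studied by Sanford et al. (2023).

For parities we use a single block of order $k$, without windows. For general $g$ we use a constant number of windowed blocks, arranged in $k$ layers under a trainable readout (Appendix E).

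### 2.2 Training and Initialization

A block takes one gradient step on $\hat L=\frac1b\sum_{t=1}^b(1-y_tf(x^t))$. This is the hinge loss, because $|f|\le1$. Differentiating gives
$$
-\frac{\partial\hat L}{\partial\sigma_I}=\frac{\gamma_I}{b}\sum_{t=1}^by_t\big(\chi_I(x^t)-f(x^t)\big).\tag{2}
$$

The additive block starts at $\theta=0$ and uses step size $\eta=N\log^2d$. The dot-product block starts at $\theta=\alpha w$, where $\alpha=d^{-k-2}$ and the entries $w_{a,h,i}\sim\mathcal N(0,1/|\Lambda_h|)$ are independent. It uses $\eta=Nb\,\alpha^{1-K}$.

### 2.3 General Gradient Learners

A **$(P,\beta,b,T)$-learner** draws a random seed and takes $T$ steps. At each step it chooses a map
$$
\phi:\{\pm1\}^{d+1}\to\{-2^\beta,\dots,2^\beta\}^P,
$$
which may depend on the seed and all earlier answers. It receives $\sum_t\phi(z^t)$ over a fresh batch of at most $b$ examples. At the end it outputs a classifier $F:\{\pm1\}^d\to\{\pm1\}$. It *learns* $g$ if $\Pr[F=g_\pi]\ge0.9$ for every $\pi$.

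Taking $\phi$ to be the rescaled and rounded per-example gradient captures mini-batch training of any model with $P$ trainable parameters. Frozen weights, computation and optimizer memory are unrestricted.

Our bounds also hold in the precision model of Abbe et al. (2021), where learning must succeed for every sufficiently accurate rounding of the mean gradient. Rounding each example finely before averaging produces one such rounding, and our upper bounds tolerate arbitrary errors of size $d^{-C}$.

## 3 Main Result and Discussions

**Theorem 2 (The Sample Complexity Jumps at $d$ Parameters).** *Fix $\zeta\ge2$. Let $n^*(P)$ be the least value of $bT$ for which some $(P,\beta,b,T)$-learner with $T,\beta\le\log^\zeta d$ learns $g$. There is a constant $C=C(k,\zeta)$ such that:*

1. *If $C\log d\le P\le d/\log^Cd$, then*
$$
\frac{d^\ell}{CP\log^\zeta d}\le n^*(P)\le\frac{Cd^\ell\log d}{P}.
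$$
2. *If $P\ge d\log^Cd$, then $n^*(P)=\Theta(\log d)$.*

*The upper bounds are attained by gradient descent on additive and dot-product attention, respectively, with $\beta=O(\log d)$ and $k+1$ layerwise steps. For parity, one block and one step suffice, and on success $|f(x)-g_\pi(x)|\le d^{-\omega(1)}$ for every $x$.*

We discuss the result here and prove it in Section 4.

### 3.1 Every Architecture Has a Bottleneck at $d$ Parameters

The lower bound comes from an inequality that holds for any number of steps.

**Theorem 3 (Lower Bound for Mini-Batch Gradients).** *Let $s=P(\beta+2+\log_2b)$. For every $(P,\beta,b,T)$-learner there is a $\pi$ such that the probability of reaching classification error at most $2^{-k-1}$ is at most*
$$
C\sqrt{\frac{T\,\big(bs+s^\ell\log^2(2b)\big)}{d^\ell}} .
$$

Up to logarithms, learning requires
$$
T\,(bP+P^\ell)\gtrsim d^\ell.\tag{3}
$$
The term $bP$ reflects averaging, and is the SQ prediction. The term $P^\ell$ reflects reading a few examples directly from the gradient. It does not grow with the batch size, which is why the transition is abrupt.

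For parity, (3) is tight up to logarithms for every $T$, provided $\log^Cd\le P\le d$ and $b\ge C\log d$. To attain the first term, accumulate $T$ gradients of the additive block before updating it. To attain the second, cut $[d]$ into segments of length $P/\mathrm{polylog}(d)$ and train a dot-product block on each union of $k$ segments. Test each block's highest-scoring tuple on one more batch, which a wrong parity passes with probability $2^{-b}$. This takes $\tilde O((d/P)^k)$ steps.

### 3.2 One Gradient Step Breaks the Statistical Query Barrier

The dot-product block learns $k$-parity with $nP=\tilde O(d)$, far below $d^k$. For XOR it uses $O(d\log^6d)$ parameters and $O(\log d)$ samples.

The step succeeds without estimating the population gradient. It writes random linear combinations of the examples into the weights. When the forward pass multiplies these weights, terms involving different examples nearly cancel. To leading order, the new score of every tuple $I$ is proportional to
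$$
\sum_ty_t^K\chi_I(x^t)=\sum_ty_t\chi_I(x^t).
$$
Thus $\tilde O(d)$ parameters represent all $d^k$ empirical correlations, and softmax selects the largest. The forward pass costs $\tilde O(d^k)$ operations, which for XOR is the usual quadratic cost of attention.

### 3.3 Polylogarithmic Parameters Require Quadratically Many Samples for XOR

Full-batch training reuses examples, so it needs a separate bound.

**Theorem 4 (Lower Bound with Data Reuse, complete proof in Appendix F).** *Suppose that all $T$ steps use the same $n$ examples, and that each step reveals every $\phi(z^t)$ separately. For some $\pi$, the probability of reaching classification error at most $2^{-k-1}$ is at most*
$$
C\sqrt{n\,\big(TP(\beta+2)/d\big)^\ell}.
$$

When $P$, $T$ and $\beta$ are polylogarithmic, this gives $n=\tilde\Omega(d^\ell)$, which matches Theorem 2.

The conclusion extends to smooth models in exact arithmetic. Suppose the step sizes, the per-example gradients, and the Lipschitz constants of the gradient and the output are all at most $L=d^{O(1)}$. Each step amplifies earlier rounding errors by at most $1+L^2$. Hence $\beta=O(T\log d)$ bits reproduce the final output to within $o(1)$.

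In particular, the model of Han and Ghoshdastidar needs $\tilde\Omega(d^2)$ samples when trained for polylogarithmically many steps of polynomial size. The linear growth in their experiments, which have $d\le600$ and $P=120$, cannot persist.

### 3.4 Attention Needs Exponentially Fewer Samples than FFNNs of the Same Size

A dense network is large enough to pass the threshold, but rotational symmetry prevents it from benefiting. This obstruction is well known (Ng, 2004; Glasgow, 2024). We record a version for our input distribution.

**Proposition 5 (Dense Networks, complete proof in Appendix F).** *Consider a network of any size whose first layer is dense and initialized with i.i.d. centered Gaussians, independently of its other parameters. Train it by plain gradient descent or SGD for any number of passes over $n$ examples of a uniformly random $k$-parity, $k\ge2$. Its expected error is at least $\frac12-C(n\log d/d)^{k/2}$.*

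Such networks need $\Omega(d/\log d)$ samples, whereas attention with $\tilde O(d)$ parameters needs $O(\log d)$.

## 4 Proof of Main Theorem

We start with the lower bound. Let $U$ attain the maximum in (1), and set $D=[d]\setminus U$. Let $\pi$ be the identity on $U$ and a uniformly random injection of $[k]\setminus U$ into $D$. Write $g_U=\mathbb E[g\mid x_U]$ and $\omega=(x_U,y)$.

The law of $\omega$ under $\mathcal D_\pi$ does not depend on $\pi$. Define the *null distribution* $\mathcal D_0$ by giving $\omega$ this law and making $x_D$ uniform and independent of $\omega$. Then $\mathcal D_\pi\ll\mathcal D_0$, and
$$
\frac{d\mathcal D_\pi}{d\mathcal D_0}=\frac{1+yg_\pi(x)}{1+yg_U(x)}=1+\xi_\pi,\qquad \xi_\pi(z)=\sum_{B\subseteq[k]\setminus U,\ |B|\ge\ell}a_B(\omega)\,\chi_{\pi(B)}(x).\tag{4}
$$
Terms with $0<|B|<\ell$ vanish by the choice of $U$. Each coefficient $a_B(\omega)=\mathbb E_{\mathcal D_\pi}[\chi_{\pi(B)}\mid\omega]$ lies in $[-1,1]$ and does not depend on $\pi$. In the lower-bound proofs, $\mathbb E$ refers to examples drawn from $\mathcal D_0$, and $\mathbb E_\pi$ averages over $\pi$.

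**Lemma 6 (A Short Symmetric Statistic Hides Each Example, complete proof in Appendix B).** *Let $M$ be a symmetric function of independent $z^1,\dots,z^c\sim\mathcal D_0$ that takes at most $2^s$ values, where $s\ge1$. For $2\le j\le k$ and any function $a$ with $|a|\le1$,*
$$
\sum_{J\subseteq D,\,|J|=j}\mathbb E\Big[\mathbb E[a(\omega^1)\chi_J(x^1)\mid M]^2\Big]\le C\Big(\frac sc+\frac{s^j}{c^2}\Big).\tag{5}
$$
*If also $s\le d$, then*
$$
\mathbb E_\pi\mathbb E\Big[\mathbb E[\xi_\pi(z^1)\mid M]^2\Big]\le\frac C{d^\ell}\Big(\frac sc+\frac{s^\ell}{c^2}\Big).\tag{6}
$$

Lemma 6 controls one true example among null ones. Symmetry alone cannot control a whole batch of true examples, since a symmetric function could output the target's support. The next lemma uses additivity. Write $\mathrm{Hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$.

**Lemma 7 (Information in One Gradient).** *Fix a map $\phi$ as in Section 2.3, and let $\nu_0,\nu_\pi$ be the laws of $\phi(z)$ under $\mathcal D_0,\mathcal D_\pi$. If $s=P(\beta+2+\log_2b)\le d$, then*
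$$
\mathbb E_\pi\mathrm{Hel}^2(\nu_0^{*b},\nu_\pi^{*b})\le Cd^{-\ell}\big(bs+s^\ell\log^2(2b)\big).
$$

*Proof.* Replace null examples by true ones, one at a time. Convolving two laws with a common law cannot increase their Hellinger distance, so
$$
\begin{aligned}
\mathrm{Hel}(\nu_0^{*b},\nu_\pi^{*b})&\le\sum_{c=1}^b\mathrm{Hel}\big(\nu_0^{*c}*\nu_\pi^{*(b-c)},\ \nu_0^{*(c-1)}*\nu_\pi^{*(b-c+1)}\big)\\
&\le\sum_{c=1}^b\mathrm{Hel}\big(\nu_0^{*c},\ \nu_0^{*(c-1)}*\nu_\pi\big).
\end{aligned}
$$
The sum $M_c=\sum_{t\le c}\phi(z^t)$ is symmetric and takes at most $2^s$ values. The likelihood ratio in the $c$-th term is $1+\mathbb E[\xi_\pi(z^1)\mid M_c]$. Using $|\sqrt{1+u}-1|\le|u|$, inequality (6) and Minkowski's inequality in $\pi$,
$$
\big(\mathbb E_\pi\mathrm{Hel}^2(\nu_0^{*b},\nu_\pi^{*b})\big)^{1/2}\le\frac C{d^{\ell/2}}\sum_{c=1}^b\Big(\sqrt{\frac sc}+\frac{s^{\ell/2}}c\Big)\le\frac{C'}{d^{\ell/2}}\big(\sqrt{bs}+s^{\ell/2}\log(2b)\big).\qquad\blacksquare
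$$

*Proof of Theorem 3.* The claim is trivial if $s>d$. Otherwise, fix the seed and run the learner on $\mathcal D_0$. Let $R_\tau$ be the conditional likelihood ratio of the $\tau$-th answer under $\mathcal D_\pi$ against $\mathcal D_0$. Let $h_\tau$ be the corresponding Hellinger distance, and put $u_\tau=\sqrt{R_\tau}-1$. Given the past, $u_\tau$ has mean $-h_\tau^2/2$ and second moment $h_\tau^2$.

The null transcript is independent of $\pi$, so Lemma 7 applies at every step:
$$
\Delta:=\mathbb E_\pi\mathbb E\sum_\tau h_\tau^2\le CTd^{-\ell}\big(bs+s^\ell\log^2(2b)\big).
$$
Orthogonality of martingale differences gives $\mathbb E_\pi\mathbb E|\sum_\tau u_\tau|\le\sqrt\Delta+\Delta/2$. By Lemma 12 in Appendix A, the average total variation distance between the true and null transcripts is
$$
\mathbb E_\pi\mathbb E\Big(1-\prod_\tau(1+u_\tau)^2\Big)_+\le2\,\mathbb E_\pi\mathbb E\Big(1-\prod_\tau(1+u_\tau)\Big)_+\le2\sqrt\Delta+9\Delta .
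$$
It is also at most one, and hence at most $11\sqrt\Delta$.

It remains to show that the null run fails. The error of its output $F$ against $g_\pi$ is at least
$$
\frac{1-\mathbb E|g_U|}2-\frac12\sum_{A\not\subseteq U}\hat g(A)\hat F(\pi(A)).\tag{7}
$$
The first term is the least error of a predictor that sees only $x_U$, so it is at least $2^{-k}$. The classifier $F$ is independent of $\pi$. Each set $\pi(A)$ with a nonzero coefficient in the sum is uniform over at least $\binom{|D|}\ell$ sets. By Parseval's identity, the sum has second moment $O(d^{-\ell})$.

The null run therefore reaches error $2^{-k-1}$ with probability $O(d^{-\ell})$. Adding the total variation distance and averaging over the seed proves the bound on average over $\pi$, and hence for some $\pi$. $\blacksquare$

We turn to the upper bounds. Let $x$ be uniform, let $y\in\{\pm1\}$, and put $c_I=\mathbb E[y\chi_I(x)]$. We say that $y$ *isolates* a $j$-set $S$ in $\mathcal I$ if the following hold:

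- Some tuple in $\mathcal I$ lists the elements of $S$.
- All such tuples have $c_I=\rho\ge2^{-k}$.
- All other tuples have $c_I=0$.

A block *finds* $S$ if the other tuples have total attention $d^{-\omega(1)}$.

**Lemma 8 (Additive Attention Averages the Batch, complete proof in Appendix C).** *There is a constant $C_0$ such that the following holds. If $y$ isolates $S$, $C_0\log d\le m\le d$ and $bm\ge C_0d^j\log d$, then the additive block finds $S$ in one step with probability at least $1-1/(100k)$.*

**Lemma 9 (Dot-Product Attention Stores the Batch, complete proof in Appendix D).** *There is a constant $C_0$ such that the following holds. If $y$ isolates $S$ and $b=\lceil C_0\log d\rceil$, then the dot-product block finds $S$ in one step with probability $1-o(1)$.*

Both lemmas allow an arbitrary error of $d^{-C}$ in each gradient coordinate, for a large enough constant $C$.

**Lemma 10 (From Parities to All Sparse Functions, complete proof in Appendix E).** *There is a network with $O(1)$ blocks and $O(1)$ readout weights that learns $g$ in $k+1$ layerwise gradient steps. With additive blocks it suffices that $C_0\log d\le m\le d$ and $bm\ge C_0d^\ell\log d$. With dot-product blocks, $b=\lceil C_0\log d\rceil$ suffices.*

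*Proof of Theorem 2.* A $k$-parity isolates its support with $\rho=1$, both in the increasing $k$-tuples and in $[d]^k$. Lemmas 8 and 9 give the one-step claims, and Lemma 10 gives the upper bounds for general $g$. In part 1 we take $m=\Theta(P)$. Per-example gradient coordinates at initialization are $O(1)$ with probability $1-o(1)$, so $O(\log d)$ bits provide the required accuracy.

For the lower bound in part 1, we may assume $b\le d^\ell$. Then $s=O(P\log^\zeta d)$. If $P\le d/\log^Cd$ with $C$ large, then $Ts^\ell\log^2(2b)=o(d^\ell)$. Theorem 3 now forces $Tbs=\Omega(d^\ell)$.

For the lower bound in part 2, fix the seed and the $n$ inputs. The labels can lead to at most $2^n$ outputs, while there are at least $\binom dk$ distinct targets. Hence $2^n\ge0.9\binom dk$. $\blacksquare$

## 5 Conclusion

For learning sparse functions in few gradient steps, $d$ parameters mark a threshold common to all architectures. Below it, the product of samples and parameters must be about $d^\ell$. Just above it, logarithmically many samples suffice. Softmax attention is optimal on both sides.

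**Limitations and Future Work.** We treat fixed $k$ and uniform inputs, and locate the threshold only up to logarithmic factors. With data reuse, Theorem 4 is tight for polylogarithmic $P$ and still forces polynomially many samples when $P\le d^{1-\varepsilon}$. We do not know whether the exact rate $d^\ell/P$ survives reuse in that range.

Our blocks have positional scores and product values, so they are simplified forms of attention. The dot-product block uses a small initialization and a large step, and saves no computation over exhaustive search. The network for general $g$ is trained layerwise, and its constants grow very quickly with $k$.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
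- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS, 2022.
- D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
- Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- B. Edelman, S. Goel, S. Kakade, C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
- B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. NeurIPS, 2023.
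- S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
- M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. ICLR, 2024.
- Y. Han, D. Ghoshdastidar. Transformers provably learn sparse XOR with polylogarithmic parameters. arXiv:2502.07553, 2025.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
- N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.
- G. Kol, R. Raz, A. Tal. Time-space hardness of learning sparse parities. STOC, 2017.
- Y. Kou, Z. Chen, Q. Gu, S. Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. NeurIPS, 2024.
- R. Latała. Estimation of moments of sums of independent real random variables. Annals of Probability, 1997.
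- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS, 2023.
- R. Singh, M. De Llanza, C. L. Buckley. Representation complexity along learning trajectories: trading width for precision and time. arXiv:2610.39027, 2026.

## Appendix A. Helper Lemmas

We use Bonami's inequality (O'Donnell, 2014, Chapter 9): a polynomial $G$ of degree at most $j$ on the uniform cube satisfies $\|G\|_p\le(p-1)^{j/2}\|G\|_2$ for $p\ge2$. The next lemma is a standard moment estimate (see Latała, 1997), for which we give a direct proof.

**Lemma 11 (Moments of Sums).** *Let $j\ge2$. Let $X_1,\dots,X_c$ be independent and centered, with $\|X_t\|_p\le p^{j/2}$ for all $p\ge2$. Then for every $q\ge2$,*
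$$
\Big\|\sum_tX_t\Big\|_q\le C_j\big(\sqrt{cq}+q^{j/2}\big).
$$
*In particular, $|\sum_tX_t|$ exceeds $e$ times this bound with probability at most $e^{-q}$.*

*Proof.* It suffices to treat even integers $q$. For integers $p\ge2$ we have $\mathbb E|X_t|^p\le e^{pj/2}(p!)^{j/2}$. In the expansion of the $q$-th power, terms containing a variable exactly once have mean zero. Therefore
$$
\mathbb E\Big(\sum_tX_t\Big)^q\le e^{qj/2}\sum_{v\le q/2}\ \sum_{\substack{q_1+\dots+q_v=q\\ q_i\ge2}}\binom cv\,q!\,\prod_{i=1}^v(q_i!)^{j/2-1}.
$$
There are at most $2^q$ summands, and $\binom cvq!\le c^vq^{q-v}$. Since $q_i(q_i-1)\le2^{q_i}$, we also have $\prod_iq_i!\le2^qq^{q-2v}$. Each summand is thus at most
$$
C_j^q(\sqrt{cq})^{2v}(q^{j/2})^{q-2v}\le C_j^q\big(\sqrt{cq}+q^{j/2}\big)^q .
$$
The tail bound follows from Markov's inequality. $\blacksquare$

**Lemma 12 (Products Near One).** *If every $u_i\ge-1$, then $1-\prod_i(1+u_i)\le|\sum_iu_i|+4\sum_iu_i^2$.*

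*Proof.* If some $|u_i|>1/2$, the right side exceeds one. Otherwise, use $\log(1+u_i)\ge u_i-u_i^2$ and then $e^t\ge1+t$. $\blacksquare$

## Appendix B. Complete Proof of Lemma 6

Fix a value $\mu$ of $M$ with probability $p_\mu>0$. Let $V(\mu)$ be the vector with entries $\mathbb E[a(\omega^1)\chi_J(x^1)\mid M=\mu]$, indexed by the $j$-subsets $J$ of $D$. Choose a unit vector $\lambda$ with $\langle\lambda,V(\mu)\rangle=\|V(\mu)\|$, and set
$$
X_t=a(\omega^t)\sum_J\lambda_J\chi_J(x^t).
$$
The $X_t$ are independent. They are centered because $x_D$ is uniform and independent of $\omega$. Bonami's inequality gives $\|X_t\|_p\le p^{j/2}$.

Put $q_\mu=2+\log(1/p_\mu)$. By symmetry of $M$, Hölder's inequality and Lemma 11,
$$
\|V(\mu)\|=\mathbb E\Big[\frac1c\sum_tX_t\,\Big|\,M=\mu\Big]\le p_\mu^{-1/q_\mu}\Big\|\frac1c\sum_tX_t\Big\|_{q_\mu}\le C\Big(\sqrt{\frac{q_\mu}c}+\frac{q_\mu^{j/2}}c\Big).
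$$
Since $M$ takes at most $2^s$ values,
$$
\Pr[\log(1/p_M)>s+t]\le2^se^{-s-t}\le e^{-t}.
$$
It follows that $\mathbb Eq_M\le Cs$ and $\mathbb Eq_M^j\le Cs^j$. Squaring the bound on $\|V(\mu)\|$ and averaging over $\mu$ proves (5).

For (6), apply Cauchy–Schwarz to the at most $2^k$ terms of (4). When $|B|=j$, the set $\pi(B)$ is uniform over the $\Omega(d^j)$ subsets of $D$ of size $j$. By (5), the left side of (6) is at most
$$
C\sum_{j=\ell}^kd^{-j}\Big(\frac sc+\frac{s^j}{c^2}\Big).
$$
For $s\le d$, the term $j=\ell$ is the largest. $\blacksquare$

## Appendix C. Complete Proof of Lemma 8

Let $p_i\le C/d$ be the fraction of tuples containing position $i$. Define
$$
G_i(x)=\sum_{I\in\mathcal I}(\mathbf 1[i\in I]-p_i)\chi_I(x),\qquad Y_i=\frac1b\sum_ty_tG_i(x^t).
$$
At $\theta=0$ the attention is uniform, so (2) gives $-\nabla\hat L=N^{-1}\sum_iY_iv_i$. The updated query is therefore $\theta^+=\log^2d\,\sum_iY_iv_i$.

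**The coefficients.** Isolation gives $\mathbb EY_i=\rho(\mathbf 1[i\in S]-p_i)$. Different tuples in $\mathcal I$ have different underlying sets, so
$$
\|G_i\|_2^2=Np_i(1-p_i)\le Cd^{j-1}.
$$
Apply Bonami's inequality and Lemma 11 with $q=2\log d$, and note that $b\ge C_0d^{j-1}\log d$. With probability at least $1-1/d$,
$$
\max_i|Y_i-\mathbb EY_i|\le Cd^{(j-1)/2}\Big(\sqrt{\frac qb}+\frac{q^{\max(j,2)/2}}b\Big)\le\frac{C'}{\sqrt{C_0}} .
$$
Moreover, $\mathbb E\|Y\|^2\le C(1+d^j/b)$. By Markov's inequality, $\|Y\|^2\le C'(1+d^j/b)$ with probability at least $1-1/(200k)$.

**Interference between positions.** Condition on the batch and on $v_i$. The sum $\sum_{i'\ne i}Y_{i'}\langle v_{i'},v_i\rangle$ is then centered and sub-Gaussian with variance proxy $\|Y\|^2/m$. Except with probability $o(1)$, all $d$ such sums have magnitude at most
$$
C\|Y\|\sqrt{\frac{\log d}m}\le C'\sqrt{\frac{\log d}m+\frac{d^j\log d}{bm}}\le\frac{C''}{\sqrt{C_0}} .
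$$

**The score gap.** For large $C_0$, these bounds give
$$
\Big|\frac{\langle\theta^+,v_i\rangle}{\log^2d}-\rho\,\mathbf 1[i\in S]\Big|\le\frac\rho{4k}\qquad\text{for every }i.
$$
A gradient error of $d^{-k-2}$ per coordinate contributes at most $N\sqrt m\,d^{-k-2}=o(1)$ to the left side, and can be absorbed.

Any tuple that does not list $S$ contains at most $j-1$ elements of $S$. Its score is therefore lower than that of the target tuple by at least $\frac\rho2\log^2d$. Such tuples have total attention at most $d^ke^{-\rho\log^2d/2}=d^{-\omega(1)}$. $\blacksquare$

## Appendix D. Complete Proof of Lemma 9

Let $x^0$ be the all-ones input, and put $\hat c_I=\frac1b\sum_{t=1}^by_t\chi_I(x^t)$. For large $C_0$, Hoeffding's inequality shows that with probability $1-o(1)$,
$$
\max_I|\hat c_I-c_I|\le\frac\rho8,\qquad\Big|\frac1{|\Lambda_h|}\sum_{i\in\Lambda_h}x_i^tx_i^{t'}\Big|\le d^{-1/3}\quad(h\le j,\ 0\le t<t'\le b).\tag{8}
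$$
Fix such a batch. All remaining probabilities and expectations are over the initialization.

Define $u^t_{a,h}=\sum_{i\in\Lambda_h}w_{a,h,i}x^t_i$. These variables are jointly Gaussian with unit variance, and are independent across pairs $(a,h)$. For $h\le j$ and $t\ne t'$, (8) bounds the correlation of $u^t_{a,h}$ and $u^{t'}_{a,h}$ by $d^{-1/3}$. With probability $1-o(1)$, all the $u$'s and $w$'s have magnitude at most $\log d$.

**The update.** Let $f_0$ be the output under uniform attention, and set $y_0=-\sum_{t=1}^by_tf_0(x^t)$. The value $f_0(x^t)$ is a product of window averages of $x^t$, so (8) gives $|y_0|\le bd^{-1/3}\le1$.

The initial scores are $\tilde O(\alpha)$. Hence $N\gamma_I=1+\tilde O(\alpha)$, and (2) becomes
$$
-Nb\,\frac{\partial\hat L}{\partial\sigma_I}=\sum_{t=0}^by_t\chi_I(x^t)+\tilde O(\alpha).
$$
Multiply by
$$
\frac{\partial\sigma_I}{\partial\theta_{a,h,i}}=\mathbf 1[i_h=i]\,\alpha^{K-1}\prod_{h'\ne h}w_{a,h',i_{h'}}
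$$
and sum over the product set $\mathcal I$. Since $\alpha N\le d^{-2}$, the updated parameters are
$$
\theta^+_{a,h,i}=\psi_{a,h,i}+O(1/d),\qquad\psi_{a,h,i}=\sum_{t=0}^by_tx_i^t\prod_{h'\ne h}u^t_{a,h'}.
$$
The same formula holds with gradient errors of size $1/(\eta d)$, which is inverse polynomial in $d$. Both $r$ and all the $\psi$'s are $\tilde O(1)$, so
$$
\sigma_I^+=\sum_{a=1}^rZ_{a,I}+o(1),\qquad Z_{a,I}=\prod_{h=1}^K\psi_{a,h,i_h}.\tag{9}
$$

**The mean score.** Expanding the product and using independence across slots,
$$
\mathbb EZ_{a,I}=\sum_{t_1,\dots,t_K}\Big(\prod_{h=1}^Ky_{t_h}x^{t_h}_{i_h}\Big)\prod_{h'=1}^K\mathbb E\prod_{h\ne h'}u^{t_h}_{a,h'}.
$$
If all indices equal $t$, the term is $\kappa\,y_t^K\chi_I(x^t)$, where $\kappa=((K-2)!!)^K\ge1$ and $(-1)!!=1$.

Suppose the indices are not all equal. We claim that for some $h'\le j$, the list $(t_h)_{h\ne h'}$ contains a value of odd multiplicity. If not, then for every $h'\le j$, the value $t_{h'}$ is the only one with odd multiplicity in the full list. This forces $t_1=\dots=t_j$. When $K=j+1$, the number $j$ is even, so $t_K$ must also equal this value to make its multiplicity odd. In either case all indices agree, a contradiction.

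Apply Wick's formula to the factor indexed by this $h'$. Every pairing joins two different indices somewhere, so the factor is $O(d^{-1/3})$. All other factors are $O(1)$. The terms with unequal indices therefore sum to $O((b+1)^Kd^{-1/3})=o(1)$.

Finally, $K$ is odd, so $y_t^K=y_t$ for $t\ge1$. The term $t=0$ is bounded. Thus
$$
\mathbb EZ_{a,I}=\kappa b\,\hat c_I+O(1).\tag{10}
$$

**Concentration.** If $K=1$, then $Z_{a,I}$ is deterministic. Let $K\ge3$. The $Z_{a,I}$ are independent over $a$. A product of $K-1$ independent standard Gaussians has $p$-norm at most $p^{(K-1)/2}$, so Hölder's inequality gives
$$
\|Z_{a,I}\|_p\le(b+1)^K(Kp)^{K(K-1)/2}.
$$
Apply Lemma 11 with $K(K-1)$ in place of $j$ and $q=(k+1)\log d$. With probability at least $1-1/d$, every $I$ satisfies
$$
\frac1{rb}\Big|\sum_a(Z_{a,I}-\mathbb EZ_{a,I})\Big|\le Cb^{K-1}\Big(\sqrt{\frac{\log d}r}+\frac{(\log d)^{K(K-1)/2}}r\Big)=O\big((\log d)^{-1/2}\big).
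$$

Together with (8)–(10), this gives $|\sigma_I^+/(\kappa rb)-c_I|\le\rho/4$ for all $I$. Tuples listing $S$ therefore beat all others by at least $\rho rb/2\ge\frac\rho2\log^2d$, and the block finds $S$. $\blacksquare$

## Appendix E. Complete Proof of Lemma 10

**The network.** There are $k$ layers. Each layer has $R$ blocks for every choice of an order $j\in[k]$, a sign, and a set $G$ of at most $k$ heads from earlier layers. Here $R$ is a large constant, and $G$ may be empty.

Each block colors the positions independently and uniformly from $\{0,\dots,j\}$, and uses colors $1,\dots,j$ as its windows. With probability $1-o(1)$, all windows have the required size. The block's *gated output* is $\pm f(x)\prod_{o\in G}o(x)$. Step $\tau\le k$ trains only layer $\tau$, on the sum of the hinge losses of its gated outputs, with the step sizes of Section 2.2.

Let $o_1,\dots,o_H$ be all the heads; $H$ depends only on $k$. The classifier is the sign of
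$$
f_{\rm out}(x)=\sum_{e\in\{\pm1\}^H}\lambda_ep_e(x),\qquad p_e(x)=\prod_{h=1}^H\frac{1+e_ho_h(x)}2 .
$$
Step $k+1$ trains $\lambda$ on the hinge loss, starting from zero with step size one. The architecture does not depend on $g$.

**Feature discovery.** Call $i\in[k]$ *found* if some head is uniformly within $d^{-\omega(1)}$ of $x_{\pi(i)}$. Suppose the earlier layers have found all elements of a set $U\subsetneq[k]$, which is initially empty. By (1), there is a set $A$ with $\hat g(A)\ne0$ such that $B=A\setminus U$ has size $j\in[1,\ell]$.

Consider the $R$ blocks of the next layer that have order $j$, the sign of $\hat g(A)$, and as $G$ the heads that found $A\cap U$. Each has probability at least $(k+1)^{-k}$ of giving $\pi(B)$ the colors $1,\dots,j$ and all other relevant positions the color $0$. For large $R$, some block does so with probability at least $1-1/(100k)$. Choose the first such block. This choice is independent of its initialization and of the fresh batch.

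Up to an error $d^{-\omega(1)}$, its gradient equals that of an ungated block with label
$$
y'=\mathrm{sign}(\hat g(A))\,y\,\chi_{\pi(A\cap U)}(x).
$$
This label depends only on relevant positions, and the only tuple made entirely of relevant positions lists $\pi(B)$. So $y'$ isolates $\pi(B)$ with $\rho=|\hat g(A)|\ge2^{-k}$. By Lemma 8 or 9, the block's heads find every element of $B$.

Each layer enlarges $U$ until $U=[k]$. All coordinates are therefore found with probability at least $0.98-o(1)$.

**The readout.** The last step sets $\lambda_e=\frac1b\sum_ty_tp_e(x^t)$, up to rounding. There are constantly many weights, and $b\to\infty$. Hence, with probability $1-o(1)$ and uniformly in $x$,
$$
f_{\rm out}(x)=\mathbb E_{x'}[g_\pi(x')\mathcal K(x,x')]+o(1),
$$
where
$$
\mathcal K(x,x')=\sum_ep_e(x)p_e(x')=\prod_h\frac{1+o_h(x)o_h(x')}2 .
$$
The kernel $\mathcal K$ is nonnegative. It is at most $d^{-\omega(1)}$ when $x$ and $x'$ differ at a relevant position.

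Every head is a convex combination of input bits. Thus $p_e(x)=\Pr[x_{i_h}=e_h\text{ for all }h]$, for independent random positions $i_h$ whose laws do not depend on $x$. A uniform $x'$ agrees with $x$ at these positions with probability at least $2^{-H}$. This gives $\mathbb E_{x'}p_e(x')\ge2^{-H}p_e(x)$, and so
$$
\mathbb E_{x'}\mathcal K(x,x')\ge2^{-H}\sum_ep_e(x)^2\ge4^{-H}.
$$
It follows that $g_\pi(x)f_{\rm out}(x)\ge4^{-H}-o(1)>0$ for every $x$. $\blacksquare$

## Appendix F. Proofs of Theorem 4 and Proposition 5

**Theorem 4.** Put $s=TP(\beta+2)$. We may assume $s\le d$. Fix the seed, and let $\Pi$ be the transcript on examples from $\mathcal D_0$.

A value of $\Pi$ determines every map $\phi$ that was used, so it constrains each example separately. The examples are therefore independent given $\Pi$. The likelihood ratio of the transcript under $\mathcal D_\pi$ is
$$
\prod_t(1+u_t),\qquad u_t=\mathbb E[\xi_\pi(z^t)\mid\Pi].
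$$
For $t\ne t'$, conditional independence gives $\mathbb E[u_tu_{t'}]=\mathbb E[\xi_\pi(z^t)\xi_\pi(z^{t'})]=0$. It also shows that $u_t$ is unchanged by further conditioning on all the other examples.

With those examples fixed, each step has at most $2^{P(\beta+2)}$ possible outcomes. Hence $\Pi$ is a function of $z^t$ with at most $2^s$ values. Lemma 6 with $c=1$ yields
$$
\Delta:=\mathbb E_\pi\mathbb E\sum_tu_t^2\le Cn(s/d)^\ell .
$$
By Lemma 12 and orthogonality, the average total variation distance between the true and null transcripts is at most $\min(1,\sqrt\Delta+4\Delta)\le5\sqrt\Delta$. The null run succeeds with probability $O(d^{-\ell})$, by the argument following (7). $\blacksquare$

**Proposition 5.** Let $X$ have the training inputs as its rows, and let $W_0$ be the initial first layer. Every gradient update to that layer has its rows in the row space of $X$. By induction on the steps, the prediction at a test point $x$ is determined by $W_0X^\top$, $W_0x$, $XX^\top$, $Xx$, the labels and independent randomness.

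Given the inputs, the law of $(W_0X^\top,W_0x)$ depends only on $XX^\top$ and $Xx$, since $\|x\|^2=d$. For fixed training data, the expected prediction is therefore a $[-1,1]$-valued function of $Xx$. Its correlation with the target $\chi_S$ is at most
$$
\Big(\mathbb E\big[\mathbb E[\chi_S(x)\mid Xx]^2\big]\Big)^{1/2}.
$$
The vector $Xx$ takes at most $(d+1)^n$ values, and $X$ is independent of $S$. Apply (5) with $c=1$, $a\equiv1$, $j=k$ and $D=[d]$. The correlation, averaged over $S$, is at most $C(n\log d/d)^{k/2}$. $\blacksquare$

## Appendix G. Related Work

**Feature Learning with Parities.** Barak et al. (2022), Glasgow (2024) and Kou et al. (2024) analyze gradient methods for sparse parity on FFNNs. Abbe et al. (2023) introduced the leap, and Joshi et al. (2024) related it to query complexity. Edelman et al. (2023) study trade-offs among width, data and time, with SQ bounds as the benchmark. Singh et al. (2026) study width, precision and time through a gradient oracle with a given tolerance. Theorem 3 applies to true sampling noise, and depends only polylogarithmically on the inverse rounding error.

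**Gradient Descent beyond Statistical Queries.** Abbe and Sandon (2020) and Abbe et al. (2021) build networks that extract examples from accurate gradients and then simulate an arbitrary learner. The idea that gradients can beat SQ bounds by carrying examples is theirs. Lemma 9 shows that this happens in one step on an attention block with Gaussian initialization. Theorem 3 shows that, in few steps, substantially smaller models cannot profit from it. Barzilai and Shamir (2026) prove non-SQ lower bounds for single-example SGD on models with a linear first layer, under regularity conditions on the gradients.

**Memory and Communication.** Kol et al. (2017) and Garg et al. (2018) prove memory lower bounds for sparse parities. The closest earlier trade-off is that of Dagan and Shamir (2018): detecting an order-$k$ correlation of strength $\rho$ in one pass with $s$ bits requires $ns=\tilde\Omega(d^k/\rho^2)$, when $\rho$ is polynomially small. They observe that this fails for large $\rho$, because a learner can store examples. Our result recovers the rate for noiseless labels from the additive form of the gradient.

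For $c=1$, inequality (5) is a form of the classical level-$j$ inequality (O'Donnell, 2014). Our accumulation of distances over steps and examples follows the Hellinger and rectangle methods of Jayram (2009) and Braverman et al. (2016).

**Attention and Sparse Functions.** Edelman et al. (2022) prove generalization bounds for attention that are logarithmic in $d$, without a training guarantee. Sanford et al. (2023) study the representational power of higher-order attention. Frozen random positional embeddings combined with one large gradient step come from Han and Ghoshdastidar (2025). Our analysis of that step treats it as a heavy-hitter sketch, in the spirit of Charikar et al. (2002).
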